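\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\Om}{\Omega}
\newcommand{\C}{\mathbb C}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Bt}{\mathcal B_T}
\newcommand{\Btl}{\mathcal B_T^{\mathrm{Lip}}}
\newcommand{\ee}{\mathrm e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A Duality Proof of Well-Posedness and the Forward--Adjoint Identity
in Size-Structured Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

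\begin{document}
\maketitle

\begin{abstract}
We consider a size-structured transport equation on a bounded interval, with
prescribed inflow flux, whose velocity and mortality depend on the output
$E(t)=\int\chi(l)x(t,l)\,dl$. Yu and Wang proved that it is well posed, and that
its characteristic function, closure map and adjoint loop gain satisfy
$\Ev(0)=\Phi'(E^*)=B(0)$ at an equilibrium. We derive both results from one Green
formula. We assume a positive velocity, nonnegative mortality, rates that are
Lipschitz in $E$ with values in $W^{1,\infty}$, and bounded nonnegative data, with
weight and control Lipschitz in size. The proof needs no $BV$ estimate for the
density, no entropy argument and no comparison of two characteristic flows.

At an equilibrium where the rates are differentiable in $E$, the stationary form
of the formula gives the identity and shows that $\Ev=B$ on the whole complex
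plane. If moreover all roots of $\Ev=1$ have negative real part, the
time-dependent form gives local exponential stability in $L^\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a size interval $\Om=[l_0,l_m]$ and write $\ip fh=\int_\Om fh\,dl$. Yu and Wang
\cite{YW} study the closed-loop system
\begin{equation}\label{eq:state}
\begin{gathered}
\partial_tx+\partial_l\big(g(E(t),l)x\big)=-\big(\mu(E(t),l)+u(t,l)\big)x,
\qquad E(t)=\ip\chi{x(t)},\\
g(E(t),l_0)x(t,l_0)=p(t),\qquad x(0,\cdot)=x_0,
\end{gathered}
\end{equation}
with growth rate $g>0$, mortality $\mu\ge0$ and harvesting rate $u\ge0$. Two
theorems are central to their paper. The first \cite[Theorem~4.4]{YW} is
well-posedness: the map $\Kcal$ that sends a prescribed path $E$ to the resulting
output is a contraction. The second \cite[Theorem~4.22]{YW} is the identity
\begin{equation}\label{eq:headline}
\Ev(0)=\Phi'(E^*)=B(0)
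\end{equation}
at an equilibrium level $E^*$. Here $\Ev$ is the characteristic function of the
linearization, $\Phi$ is the stationary closure map, and $B(r)$ is the loop gain
of the harvesting adjoint at discount rate $r$.

We give a short common proof. It uses Lipschitz coefficients, bounded data and,
for \eqref{eq:headline}, differentiability of the rates at $E^*$. These hypotheses
(Assumptions~\ref{ass:coef}, \ref{ass:data} and~\ref{ass:eq}) are all among those
of \cite{YW}.

The difference $w$ of two solutions with the same data solves a problem of the form
\[
\partial_tw+\partial_l(gw+\rho)+(\mu+u)w+\theta=0,
\qquad (gw+\rho)|_{l=l_0}=0,\qquad w(0)=0,
\]
where $\rho$ and $\theta$ record the differences of the rates. If $\Psi$ solves
the backward equation and vanishes at $l_m$, then
\begin{equation}\label{eq:intro-green}
\ip{\Psi(t)}{w(t)}=\int_0^t\big(\ip\rho{\partial_l\Psi}-\ip\theta\Psi\big)\,ds .
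\end{equation}
A flow on the line preserves order, so composition with it does not increase
total variation. Hence $\partial_l\Psi$ stays bounded in $L^1$ as $\Psi(t)$
approaches $\chi$, even when $\chi(l_m)\neq0$. The output $\ip\chi{w(t)}$ is
therefore controlled by $\norm\rho_\infty$ and $\norm\theta_1$, with no derivative
of $\rho$. This gives the contraction. The stationary form of
\eqref{eq:intro-green} gives both equalities in \eqref{eq:headline}.

Section~\ref{sec:lit} discusses earlier proofs. Section~\ref{sec:model} fixes the
setting, Section~\ref{sec:results} states the theorems, Section~\ref{sec:proofs}
contains the proofs, and Section~\ref{sec:concl} describes their scope. Two
appendices recover the particular contraction constant of \cite{YW} and treat
nonlinear stability.

\section{Literature Review}\label{sec:lit}

Prescribing the environment and then solving a fixed-point problem for it is a
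classical method; see Calsina and Salda\~na \cite{CS} and Diekmann et al.\
\cite{DGHKMT}. Constructions by characteristics appear in \cite{BCDF} for a
consumer--resource model on a half-line, and in \cite{CKW} for a velocity that
depends only on total mass. For \eqref{eq:state}, the proofs in \cite{YW} and in
the related papers \cite{W,WY} estimate the $L^1$ distance between two frozen
solutions. This rests on $BV$ estimates, and those require time regularity of the
prescribed path \cite[Remark~4.4]{W}. In \cite{YW} the equation is differentiated
in $l$ to obtain the $BV$ bound, Kruzhkov's method gives the comparison, and
uniqueness for the frozen problem is quoted from the DiPerna--Lions theory.

Testing against a backward solution is Holmgren's method. Gwiazda, Lorenz and
Marciniak-Czochra \cite{GLM} used it to compare structured population models with
different rates, pairing measures on a half-line with bounded Lipschitz functions.
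Their argument is the closest precedent for ours. Duality is also used to move
derivatives off the solution of a related system in \cite[Appendix~A.3]{YWL}, and
a backward solution appears, alongside $BV$ estimates, in the stability appendix
of \cite{YW}. In \eqref{eq:state} individuals leave at $l_m$, so the effective
weight jumps from $\chi(l_m)$ to zero and is in general not Lipschitz. For this
reason we pair bounded densities with test functions of bounded variation.

For $\chi\equiv1$, a form of $\Ev(0)=\Phi'(E^*)$ was obtained by direct computation
by Farkas \cite[eq.~(42)]{F}. The equality $B(0)=\Phi'(E^*)$ appears in
\cite{W,WY,YW}. The proof in \cite{YW} also uses a Green identity, applied to the
differentiated stationary equation, and \cite[Section~3.4]{WY} notes that the
linearized total flux vanishes at $l_0$. Barril et al.\ \cite{BCDF} prove a
principle of linearized stability for their model through a delay formulation.

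Three points distinguish the present argument. First, one formula yields
uniqueness for the frozen problem and the contraction, for merely measurable
paths. Second, its stationary form yields \eqref{eq:headline} with no sensitivity
equation and no boundary terms, and identifies $\Ev$ with $B$ at every argument.
Third, the estimate behind the contraction also bounds the nonlinear remainder
near an equilibrium.

\section{Model}\label{sec:model}

\subsection{Standing assumptions}

We mostly keep the notation of \cite{YW}. The $L^1$ and $L^\infty$ norms are
written $\norm\cdot_1$ and $\norm\cdot_\infty$.

\begin{assumption}[Coefficients up to level $M$]\label{ass:coef}
The functions $g>0$ and $\mu\ge0$ are Borel on $[0,\infty)\times\Om$. There are
$g_M,C_M,L_M>0$ such that, for $E,E'\in[0,M]$, the functions $g(E,\cdot)$ and
$\mu(E,\cdot)$ are $C_M$-Lipschitz and bounded by $C_M$, $g(E,\cdot)\ge g_M$, and
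\begin{equation}\label{eq:Elip}
\norm{g(E,\cdot)-g(E',\cdot)}_{W^{1,\infty}}
+\norm{\mu(E,\cdot)-\mu(E',\cdot)}_{W^{1,\infty}}\le L_M\abs{E-E'}.
\end{equation}
\end{assumption}

\begin{assumption}[Data]\label{ass:data}
The functions $x_0\in L^\infty(\Om)$, $p\in L^\infty(0,T)$ and
$\chi\in W^{1,\infty}(\Om)$ are nonnegative. The control $u$ is Borel,
$0\le u\le u_{\max}$, and each $u(t,\cdot)$ is $C_2$-Lipschitz.
\end{assumption}

The further hypotheses $x_0\in BV$, $p\in W^{1,\infty}$ and
$\partial_{ll}g\in L^\infty$ of \cite{YW} are not needed. Put
\begin{gather*}
M_x(t)=\norm{x_0}_1+\int_0^tp\,ds,\qquad M_T=\norm\chi_\infty M_x(T),\qquad
K_\infty=\ee^{C_MT}\max\{\norm{x_0}_\infty,\norm p_\infty/g_M\},\\
\Lambda^*=\norm\chi_\infty\big(\norm p_\infty+C_MK_\infty\big)
+\big(C_M\norm{\chi'}_\infty+(2C_M+u_{\max})\norm\chi_\infty\big)M_x(T),\\
T_\sharp=\abs\Om/g_M,\qquad V_0=T_\sharp\abs\Om(C_M+C_2),\qquad
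V=\norm{\chi'}_1+(1+V_0)\norm\chi_\infty,
\end{gather*}
and let $J_t=[(t-T_\sharp)_+,t]$.

\subsection{Weak solutions and the frozen-path map}

Let $Q=(0,T)\times\Om$. For a path $E$ write $g_E=g(E(t),l)$, $\mu_E=\mu(E(t),l)$,
$c_E=\mu_E+u$, and
\[
D_E\varphi=\partial_t\varphi+g_E\partial_l\varphi-c_E\varphi .
\]
A \emph{test function} is a function $\varphi\in C^1(\overline Q)$ that vanishes
at $t=T$ and at $l=l_m$.

\begin{definition}[Weak solutions]\label{def:weak}
A \emph{frozen solution} for the path $E$ is a function $x\in L^\infty(0,T;L^1)$
such that, for all test functions,
\begin{equation}\label{eq:weak}
\int_QxD_E\varphi+\ip{x_0}{\varphi(0)}+\int_0^Tp(t)\varphi(t,l_0)\,dt=0 .
\end{equation}
If also $x\ge0$ and $E(t)=\ip\chi{x(t)}$ a.e., then $(x,E)$ is a
\emph{closed-loop weak solution}.
\end{definition}

We say that $w\in L^\infty(0,T;L^1)$ has \emph{defect} $(\rho,\theta)\in L^1(Q)^2$
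along $E$, with initial value $w_0\in L^1$, if for all test functions
\begin{equation}\label{eq:defect}
\int_Q\big(wD_E\varphi+\rho\,\partial_l\varphi-\theta\varphi\big)
+\ip{w_0}{\varphi(0)}=0 .
\end{equation}
Let $x_1,x_2$ be frozen solutions for $E_1,E_2$, with the same $p$ and $u$.
Subtraction shows that $x_2-x_1$ has, along $E_1$, the defect
\begin{equation}\label{eq:difference}
\rho=(g_{E_2}-g_{E_1})x_2,\qquad \theta=(\mu_{E_2}-\mu_{E_1})x_2 .
\end{equation}
Let $\Bt=\{E\in L^\infty(0,T):0\le E\le M_T\}$, and let $\Btl$ consist of its
$\Lambda^*$-Lipschitz elements. For real $\beta$, both sets are complete in the
Bielecki norm
$\norm E_{(\beta)}=\operatorname{ess\,sup}_{0<t<T}\ee^{-\beta t}\abs{E(t)}$.

\subsection{Stationary closure, linearization and adjoint}

For constant $p>0$ and $u=u(l)$, the stationary profile at level $E$ and the
closure map are
\begin{equation}\label{eq:profile}
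\bar x_E(l)=\frac p{g(E,l)}
\exp\Big[-\int_{l_0}^l\frac{\mu(E,\xi)+u(\xi)}{g(E,\xi)}\,d\xi\Big],
\qquad \Phi(E)=\ip\chi{\bar x_E}.
\end{equation}
Thus $(g_E\bar x_E)'+c_E\bar x_E=0$ and $(g_E\bar x_E)(l_0)=p$.

\begin{assumption}[Equilibrium]\label{ass:eq}
Assumption~\ref{ass:data} holds with constant $p>0$ and $u=u(l)$. The level $E^*$
satisfies $E^*=\Phi(E^*)$, Assumption~\ref{ass:coef} holds for some $M>E^*$, and
$\partial_Eg(E^*,l)$ and $\partial_E\mu(E^*,l)$ exist for a.e.\ $l$.
\end{assumption}

By \eqref{eq:Elip} the difference quotients in $E$ are uniformly Lipschitz in $l$.
They therefore converge uniformly, and their limits are Lipschitz. Write
$x^*,g^*,\mu^*,c^*$ for $\bar x_E,g_E,\mu_E,c_E$ at $E=E^*$, and set
\[
a=\partial_Eg(E^*,\cdot)\,x^*,\qquad m=\partial_E\mu(E^*,\cdot)\,x^*,\qquad
\sigma=-(a'+m)\,dl-a(l_0)\delta_{l_0}.
\]
The functions $x^*,a,m$ are Lipschitz, and $\sigma$ is a finite measure. For
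Lipschitz $\phi$ with $\phi(l_m)=0$ we have $\ip\sigma\phi=\ip a{\phi'}-\ip m\phi$.
The linearized system is
\begin{equation}\label{eq:linear}
\partial_tv+\partial_l(g^*v+ea)+c^*v+em=0,\qquad (g^*v+ea)|_{l=l_0}=0,\qquad
e(t)=\ip\chi{v(t)}.
\end{equation}
Its weak solutions are the functions $v$ with defect $(ea,em)$ along the constant
path $E^*$, for every $T$.

For $\lambda\in\C$, let $\varphi_\lambda$ and $\psi_\lambda$ be the Lipschitz
solutions of
\begin{align}
(g^*\varphi_\lambda+a)'+(\lambda+c^*)\varphi_\lambda+m&=0,
&(g^*\varphi_\lambda+a)(l_0)&=0,\label{eq:forward}\\
-g^*\psi_\lambda'+(\lambda+c^*)\psi_\lambda&=\chi,
&\psi_\lambda(l_m)&=0.\label{eq:adjoint}
\end{align}
The characteristic function and the adjoint loop gain of \cite{YW} are
\[
\Ev(\lambda)=\ip\chi{\varphi_\lambda},\qquad
B(\lambda)=\ip\sigma{\psi_\lambda}=\ip a{\psi_\lambda'}-\ip m{\psi_\lambda}.
\]
All pairings are bilinear.

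\section{Main Results}\label{sec:results}

\subsection{Closed-loop well-posedness}

\begin{theorem}[Well-posedness]\label{thm:wp}
Let Assumptions~\ref{ass:coef} and~\ref{ass:data} hold with $M=M_T$. Each
$E\in\Bt$ has exactly one frozen solution $x_E$. It satisfies
$0\le x_E\le K_\infty$ and $\norm{x_E(t)}_1\le M_x(t)$. The map
$\Kcal(E)(t)=\ip\chi{x_E(t)}$ sends $\Bt$ into $\Btl$. For $E_1,E_2\in\Bt$ and
$\beta>0$,
\begin{equation}\label{eq:contraction}
\norm{\Kcal(E_1)-\Kcal(E_2)}_{(\beta)}\le\frac{C_*}\beta\norm{E_1-E_2}_{(\beta)},
\qquad C_*=L_M(VK_\infty+M_T).
\end{equation}
The map $\Kcal$ has a unique fixed point $E^{\rm cl}$, and
$(x_{E^{\rm cl}},E^{\rm cl})$ is the only closed-loop weak solution on $[0,T]$.
In particular $E^{\rm cl}\in\Btl$ and $0\le E^{\rm cl}\le M_T$.
\end{theorem}

The contraction constant in \cite[Theorem~4.4]{YW} is written in terms of a $BV$
bound for the density. Appendix~\ref{app:constant} shows that
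\eqref{eq:contraction} holds with that constant too.

\subsection{Forward--adjoint identity}

\begin{theorem}[Forward--adjoint identity]\label{thm:identity}
Under Assumption~\ref{ass:eq}, $\Ev(\lambda)=B(\lambda)$ for every $\lambda\in\C$.
Moreover $\Phi$ is differentiable at $E^*$, and $\Ev(0)=\Phi'(E^*)=B(0)$.
\end{theorem}

\subsection{Spectrum and stability}

Let $\omega_0=\sup\{\Re\lambda:\Ev(\lambda)=1\}$, where $\sup\varnothing=-\infty$.
The next two theorems correspond to \cite[Theorems~4.15, 4.16 and~4.18]{YW}. They
are not used in the proofs of Theorems~\ref{thm:wp} and~\ref{thm:identity}.

\begin{theorem}[Spectrum and growth bound]\label{thm:spectrum}
Under Assumption~\ref{ass:eq}, the eigenvalues of \eqref{eq:linear} are the roots
of $\Ev=1$, and each right half-plane contains finitely many of them. For
$\omega>\omega_0$ there is $C$ such that every weak solution of \eqref{eq:linear}
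satisfies
\[
\norm{v(t)}_1+\abs{e(t)}\le C\ee^{\omega t}\norm{v_0}_1
\qquad\text{for a.e.\ }t>0.
\]
No such bound holds for $\omega<\omega_0$. If $\Phi'(E^*)>1$, there is a positive
eigenvalue. For real $r>\omega_0$ one has $1-B(r)>0$.
\end{theorem}

\begin{theorem}[Nonlinear stability]\label{thm:nonlinear}
Let Assumption~\ref{ass:eq} hold, let Assumption~\ref{ass:coef} hold for every
$M$, and let $\omega_0<\omega<0$. There are $\delta,C>0$ such that, if $x_0\ge0$
and $\norm{x_0-x^*}_\infty\le\delta$, the closed-loop solution satisfies
\[
\norm{x(t)-x^*}_\infty+\abs{E(t)-E^*}\le C\ee^{\omega t}\norm{x_0-x^*}_\infty,
\qquad t\ge0 .
\]
\end{theorem}

Since $BV(\Om)\subset L^\infty(\Om)\subset L^1(\Om)$ continuously, this implies the
$L^1$ decay of small $BV$ perturbations stated in \cite{YW}. Second derivatives
in $E$ are not required.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the duality formula}

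Let Assumptions~\ref{ass:coef} and~\ref{ass:data} hold, and fix a measurable path
$E$ with values in $[0,M]$. Extend $g_E$ and $c_E$ to $l>l_m$ by their values at
$l_m$. For $s\le t$ and $l\ge l_0$, define the size and the survival probability by
\[
L(t;s,l)=l+\int_s^tg_E(\tau,L(\tau;s,l))\,d\tau,\qquad
F(t;s,l)=\exp\Big[-\int_s^tc_E(\tau,L(\tau;s,l))\,d\tau\Big].
\]
The coefficients are bounded and Lipschitz in $l$. Hence $L$ and $F$ are Lipschitz
in all variables, $L$ is increasing in $l$, and $0<F\le1$.

Let $\Dcal$ be the space of Lipschitz functions on $\Om$ that vanish at $l_m$,
extended by zero to the right. We approximate $\chi$ in $\Dcal$ by
\[
\chi_n=\chi\zeta_n,\qquad \zeta_n(l)=1-\big((l-l_0)/\abs\Om\big)^n .
\]
Each $\zeta_n$ decreases from $1$ to $0$, and $\zeta_n\to1$ on $[l_0,l_m)$. In
particular $\norm{\zeta_n'}_1=1$ and
$\norm{\chi_n'}_1\le\norm{\chi'}_1+\norm\chi_\infty$.

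For $t\le T$ and $\phi\in\Dcal$, the \emph{backward solution} is
\begin{equation}\label{eq:Psi}
\Psi(s,l)=F(t;s,l)\,\phi(L(t;s,l)),\qquad 0\le s\le t,\quad l\in\Om .
\end{equation}
It is Lipschitz, equals $\phi$ at $s=t$, and vanishes at $l=l_m$.

\begin{lemma}[Backward estimates]\label{lem:backward}
We have $D_E\Psi=0$ a.e., and for $0\le s\le t$,
\begin{gather}
\norm{\Psi(s)}_\infty\le\norm\phi_\infty,\qquad
\Psi(s)=0\ \text{ if }t-s\ge T_\sharp,\label{eq:P1}\\
\norm{\Psi(s)}_1+g_M\int_s^t\abs{\Psi(\tau,l_0)}\,d\tau
\le\ee^{C_M(t-s)}\norm\phi_1,\label{eq:P2}\\
\norm{\partial_l\Psi(s)}_1\le\norm{\phi'}_1+V_0\norm\phi_\infty.\label{eq:P3}
\end{gather}
\end{lemma}

\begin{proof}
The product $F(\tau;s,l)\Psi(\tau,L(\tau;s,l))$ does not depend on $\tau$.
Differentiating at $\tau=s$ gives $D_E\Psi(s,l)=0$ whenever $\Psi$ is
differentiable at $(s,l)$ and $s$ is a Lebesgue point of $g_E(\cdot,l)$ and
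$c_E(\cdot,l)$. This holds a.e. The claims \eqref{eq:P1} follow from $F\le1$ and
$g_E\ge g_M$.

For \eqref{eq:P2}, replace $\phi$ by $\abs\phi$, so that $\Psi\ge0$. Integrating
$D_E\Psi=0$ over $\Om$ gives
\[
\frac d{ds}\norm{\Psi(s)}_1=g_E(s,l_0)\Psi(s,l_0)+\ip{c_E+\partial_lg_E}{\Psi(s)}
\ge g_M\Psi(s,l_0)-C_M\norm{\Psi(s)}_1 .
\]
Multiply by $\ee^{C_Ms}$ and integrate up to $t$.

For \eqref{eq:P3} we may assume $t-s\le T_\sharp$. Composition with the increasing
map $L(\tau;s,\cdot)$ does not increase total variation. So $\phi(L(t;s,\cdot))$
has variation at most $\norm{\phi'}_1$, and the exponent of $F(t;s,\cdot)$ has
variation at most $(t-s)\abs\Om(C_M+C_2)\le V_0$. The same bound holds for
$F(t;s,\cdot)$, since $\ee^{-z}$ is $1$-Lipschitz for $z\ge0$. The product rule
gives \eqref{eq:P3}.
\end{proof}

\begin{lemma}[Duality formula]\label{lem:duality}
Let $w$ have defect $(\rho,\theta)$ along $E$ and initial value $w_0$. For a.e.\
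$t$ and all $\phi\in\Dcal$,
\begin{equation}\label{eq:duality}
\ip\phi{w(t)}=\ip{w_0}{\Psi(0)}
+\int_{J_t}\big(\ip\rho{\partial_l\Psi}-\ip\theta\Psi\big)\,ds .
\end{equation}
If $w_0=0$, then for a.e.\ $t$,
\begin{equation}\label{eq:output}
\abs{\ip\chi{w(t)}}\le
\int_{J_t}\big(V\norm{\rho(s)}_\infty+\norm\chi_\infty\norm{\theta(s)}_1\big)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Equations \eqref{eq:weak} and \eqref{eq:defect} remain valid for Lipschitz
$\varphi$ vanishing at $t=T$ and $l=l_m$. To see this, reflect $\varphi$ oddly
across these two sides and evenly across the other two, and mollify with a radial
kernel. The resulting test functions converge uniformly, and their gradients
converge boundedly a.e.

Take $\varphi=\eta\Psi$ in \eqref{eq:defect}, where
$\eta(s)=\min\{1,(t-s)_+/\varepsilon\}$. Since $D_E\varphi=\eta'\Psi$, the first
term is $-\varepsilon^{-1}\int_{t-\varepsilon}^t\ip w\Psi\,ds$. Letting
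$\varepsilon\to0$ proves \eqref{eq:duality} at every Lebesgue point $t$ of
$w:(0,T)\to L^1$. For \eqref{eq:output}, take $\phi=\chi_n$, apply \eqref{eq:P1}
and \eqref{eq:P3}, and let $n\to\infty$.
\end{proof}

\subsection{Proof of closed-loop well-posedness}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
\emph{Frozen solutions.} Let $E\in\Bt$. The difference of two frozen solutions has
zero defect and zero initial value, so it vanishes by \eqref{eq:duality}. For
existence, define a nonnegative measure $x_E(t)$ on $[l_0,l_m)$ by
\begin{equation}\label{eq:rep}
\ip\phi{x_E(t)}=\ip{x_0}{\Psi(0)}+\int_0^tp(s)\Psi(s,l_0)\,ds ,
\end{equation}
where \eqref{eq:Psi} is used for any bounded Borel $\phi$ that vanishes on
$[l_m,\infty)$. Its mass is at most $M_x(t)$. By \eqref{eq:P2}, the right side is
at most $K_\infty\norm\phi_1$ for $\phi\in\Dcal$, so $x_E(t)$ has a density bounded
by $K_\infty$. For such $\phi$ the right side is also continuous in $t$. Thus
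$t\mapsto x_E(t)$ is weak-$*$ continuous in $L^\infty$, and $x_E$ has a jointly
measurable version.

For a test function $\varphi$, along the characteristic issued from $(s,l)$,
\[
\frac d{dt}\big[F\varphi(t,L)\big]=F\,(D_E\varphi)(t,L)\qquad\text{for a.e.\ }t.
\]
Integrate until $t=T$ or $L=l_m$, whichever comes first. The result is
$-\varphi(s,l)$. Now integrate over the starting points, against $x_0\,dl$ on
$\{s=0\}$ and $p\,ds$ on $\{l=l_0\}$. By \eqref{eq:rep} and Fubini's theorem this
gives \eqref{eq:weak}.

\emph{Range of $\Kcal$.} The mass bound gives $0\le\Kcal(E)\le M_T$. Taking
$\varphi=\eta(t)\chi_n(l)$ in \eqref{eq:weak} gives
\[
\frac d{dt}\ip{\chi_n}{x_E}
=p\chi(l_0)+\ip{g_E\chi\zeta_n'}{x_E}+\ip{(g_E\chi'-c_E\chi)\zeta_n}{x_E}.
\]
The middle term is at most $C_M\norm\chi_\infty K_\infty$ in absolute value, so the
sum is bounded by $\Lambda^*$. Letting $n\to\infty$ shows that $\Kcal(E)\in\Btl$.

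\emph{Contraction.} The defect \eqref{eq:difference} satisfies
$\norm\rho_\infty\le L_MK_\infty\abs{E_1-E_2}$ and
$\norm\theta_1\le L_MM_x(T)\abs{E_1-E_2}$. By \eqref{eq:output},
\[
\abs{\Kcal(E_1)(t)-\Kcal(E_2)(t)}\le C_*\int_0^t\abs{E_1-E_2}\,ds
\le\frac{C_*}\beta\,\ee^{\beta t}\norm{E_1-E_2}_{(\beta)} .
\]
This is \eqref{eq:contraction}. For $\beta>C_*$, Banach's theorem gives a unique
fixed point in $\Bt$, and hence a closed-loop weak solution.

\emph{Uniqueness.} Let $(x,E)$ be any closed-loop weak solution. It suffices to
show that $E\in\Bt$, for then $x=x_E$ and $E=\Kcal(E)$. For continuous $h\ge0$,
take $\varphi=\zeta_n(l)\int_t^Th$ in \eqref{eq:weak}. The signs of $g$ and $c_E$
alone give $D_E\varphi\le-h\zeta_n$. Since $x\ge0$,
\[
\int_0^Th(t)\ip{\zeta_n}{x(t)}\,dt\le M_x(T)\int_0^Th(t)\,dt .
\]
Letting $n\to\infty$ gives $\norm{x(t)}_1\le M_x(T)$ a.e., so $0\le E\le M_T$.
\end{proof}

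\subsection{Proof of the forward--adjoint identity}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Suppose that a Lipschitz flux $y=g^*w+\rho$ satisfies
$y'+(\lambda+c^*)w+\theta=0$ and $y(l_0)=0$. By \eqref{eq:adjoint},
$(y\psi_\lambda)'=-\chi w+\rho\psi_\lambda'-\theta\psi_\lambda$. Since
$y\psi_\lambda$ vanishes at both ends of $\Om$,
\begin{equation}\label{eq:green}
\ip\chi w=\ip\rho{\psi_\lambda'}-\ip\theta{\psi_\lambda}.
\end{equation}
The choice $(w,\rho,\theta)=(\varphi_\lambda,a,m)$ gives $\Ev(\lambda)=B(\lambda)$.
The choice $\lambda=0$, $w=\bar x_E-x^*$, $y=g_E\bar x_E-g^*x^*$ gives
\[
\Phi(E)-\Phi(E^*)
=\ip{(g_E-g^*)\bar x_E}{\psi_0'}-\ip{(\mu_E-\mu^*)\bar x_E}{\psi_0}.
\]
Divide by $E-E^*$ and let $E\to E^*$. By \eqref{eq:profile}, $\bar x_E\to x^*$
uniformly, so the limit is $\ip a{\psi_0'}-\ip m{\psi_0}=B(0)$.
\end{proof}

\subsection{Proof of the spectral characterization}

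Let $L$ and $F$ belong to the constant path $E^*$, and put
\[
Z(\tau,l)=F(\tau;0,l)\,(\chi\mathbf 1_{[l_0,l_m)})(L(\tau;0,l)),\qquad
\kappa(\tau)=\ip\sigma{Z(\tau)} .
\]
Both functions are bounded and vanish for $\tau\ge T_\sharp$. The substitution
$\xi=L(\tau;0,l)$ gives
\[
\int_0^\infty\ee^{-\lambda\tau}Z(\tau,l)\,d\tau
=\int_l^{l_m}\frac{\chi(\xi)}{g^*(\xi)}
\exp\Big[-\int_l^\xi\frac{\lambda+c^*}{g^*}\Big]d\xi=\psi_\lambda(l).
\]
Pairing with $\sigma$ shows that the Laplace transform of $\kappa$ is
$\widehat\kappa=B=\Ev$.

We use the Paley--Wiener theorem \cite[Chapter~2, Theorem~4.1]{GLS}: if
$k\in L^1(0,\infty)$ and $\widehat k(z)\ne1$ for $\Re z\ge0$, then there is
$R\in L^1(0,\infty)$ with $R=k+R*k$. Here $(k*y)(t)=\int_0^tk(t-s)y(s)\,ds$. It
follows that $y=h+k*y$ implies $y=h+R*h$ for locally integrable $y$.

\begin{lemma}[Renewal equation]\label{lem:renewal}
Let $v$ have initial value $v_0$ and defect $(ea+\tilde\rho,em+\tilde\theta)$ along
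$E^*$, where $e=\ip\chi v$. Then $e=f+\kappa*e+\Gcal$ a.e., where
$f(t)=\ip{v_0}{Z(t)}$ and
\begin{equation}\label{eq:G}
\abs{\Gcal(t)}\le
\int_{J_t}\big(V\norm{\tilde\rho}_\infty+\norm\chi_\infty\norm{\tilde\theta}_1\big)ds .
\end{equation}
For $\omega>\omega_0$ there is $C_\omega$, independent of $T$, such that
\begin{equation}\label{eq:resolvent}
\norm e_{(\omega)}\le C_\omega\big(\norm{v_0}_1+\norm\Gcal_{(\omega)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Use \eqref{eq:duality} with $\phi=\chi_n$. The part $(ea,em)$ of the defect
contributes $\int_0^te(s)\ip\sigma{\Psi(s)}\,ds$. As $n\to\infty$,
$\Psi(s)\to Z(t-s)$ boundedly and pointwise. So this term tends to $\kappa*e$, and
the initial term tends to $f$. The remaining part is bounded as in
\eqref{eq:output}, which gives \eqref{eq:G}. For \eqref{eq:resolvent}, apply the
Paley--Wiener theorem to $k(\tau)=\ee^{-\omega\tau}\kappa(\tau)$, and note that
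$\abs{f(t)}\le\norm\chi_\infty\norm{v_0}_1\mathbf 1_{\{t<T_\sharp\}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
By uniqueness for linear ordinary differential equations, $\ee^{\lambda t}w(l)$
solves \eqref{eq:linear} exactly when $w=\ip\chi w\,\varphi_\lambda$. A nonzero
such $w$ exists exactly when $\Ev(\lambda)=1$. The function $\Ev=\widehat\kappa$ is
entire. By the Riemann--Lebesgue lemma it tends to zero as $\abs\lambda\to\infty$
in any right half-plane, so such a half-plane contains finitely many roots.

For a weak solution of \eqref{eq:linear}, Lemma~\ref{lem:renewal} applies with
$\Gcal=0$, and \eqref{eq:resolvent} bounds $e$. The integrand in
\eqref{eq:duality} is $e(s)\ip\sigma{\Psi(s)}$. Taking the supremum over
$\norm\phi_\infty\le1$ and using \eqref{eq:P1} gives
\[
\norm{v(t)}_1\le\mathbf 1_{\{t<T_\sharp\}}\norm{v_0}_1
+\abs\sigma(\Om)\int_{J_t}\abs e\,ds,
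\]
which bounds $v$. If $\omega<\omega_0$, choose a root with $\Re\lambda>\omega$. The
solution $\Re(\ee^{\lambda t}\varphi_\lambda)$ has output $\Re\,\ee^{\lambda t}$ and
violates the bound. Finally, $\Ev=B$ is real on the real axis, equals $\Phi'(E^*)$
at $0$, and tends to $0$ at $+\infty$. The last two claims follow from the
intermediate value theorem.
\end{proof}

Theorem~\ref{thm:nonlinear} is proved in Appendix~\ref{app:nonlinear}.

\section{Conclusion}\label{sec:concl}

The feedback in \eqref{eq:state} acts only through $\ip\chi x$, so it is enough to
compare outputs. Formula \eqref{eq:duality} does this with a supremum bound on the
density and a variation bound on the backward solution. Its stationary form
\eqref{eq:green} shows that, under Assumption~\ref{ass:eq}, the adjoint
denominator $1-B(r)$ vanishes exactly when the discount rate $r$ is an eigenvalue
of the linearization.

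The argument bypasses the auxiliary $BV$ propagation and $L^1$ comparison
estimates of \cite{YW} and does not reprove them. We have not revisited the
results of that paper on continuation, the existence and folding of equilibria,
the total gain criterion, or harvesting policies. The bound \eqref{eq:P3} uses the
order of the real line, so several structuring variables would call for a
different estimate.

\appendix

\section{The contraction constant under a $BV$ bound}\label{app:constant}

\begin{proposition}\label{prop:constant}
In Theorem~\ref{thm:wp}, suppose that $\abs{x_{E_2}(t)}_{BV}\le C_{BV}$ for a.e.\
$t$. Then \eqref{eq:contraction} also holds with $C_*$ replaced by the constant of
\cite{YW},
\[
\widehat C_T=\norm\chi_\infty L_M\big(\norm p_\infty/g_M+2M_x(T)+C_{BV}\big).
\]
\end{proposition}

\begin{proof}
Let $\phi\in\Dcal$ be supported in $[l_0,l_0+g_M\varepsilon]$, with $\varepsilon<t$.
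Its backward solution along $E_2$ vanishes for $s\le t-\varepsilon$. By
\eqref{eq:rep} and \eqref{eq:P2},
$\ip\phi{x_{E_2}(t)}\le\ee^{C_M\varepsilon}\norm\phi_1\norm p_\infty/g_M$. Letting
$\varepsilon\to0$ gives $x_{E_2}(t,l_0+)\le\norm p_\infty/g_M$.

Now use \eqref{eq:duality} with $\phi=\chi_n$ and the defect
\eqref{eq:difference}, and integrate by parts in $l$:
\[
\abs{\ip\rho{\partial_l\Psi}-\ip\theta\Psi}
\le\norm\chi_\infty\big(\abs{\rho(s,l_0+)}+\abs{\rho(s)}_{BV}+\norm{\theta(s)}_1\big).
\]
The three terms in parentheses are at most $L_M\abs{E_1(s)-E_2(s)}$ times
$\norm p_\infty/g_M$, $M_x(T)+C_{BV}$ and $M_x(T)$, respectively. Let $n\to\infty$
and conclude as in the proof of \eqref{eq:contraction}.
\end{proof}

\section{Proof of nonlinear stability}\label{app:nonlinear}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
By Theorem~\ref{thm:wp} the solution exists for all time, and $E$ is continuous.
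Put $v=x-x^*$ and $e=E-E^*=\ip\chi v$. Let $0<\varepsilon\le1$, suppose that
$\norm{v_0}_\infty\le\varepsilon$, and let $T$ be any time such that
$\abs e\le\varepsilon$ on $[0,T]$. We work on $[0,T]$ with $M=E^*+1$. The constants
below do not depend on $T$, $\varepsilon$ or $v_0$.

\emph{The output controls the state.} By \eqref{eq:difference}, $-v$ has along $E$
the defect $\rho=(g^*-g_E)x^*$, $\theta=(\mu^*-\mu_E)x^*$. Since $x^*$ is
Lipschitz, $\norm\rho_{W^{1,\infty}}+\norm\theta_\infty\le C\abs e$. After
integration by parts, the integrand in \eqref{eq:duality} is therefore bounded by
$C\abs{e(s)}\big(\abs{\Psi(s,l_0)}+\norm{\Psi(s)}_1\big)$. Apply \eqref{eq:P2} on
$J_t$ and take the supremum over $\norm\phi_1\le1$. For a.e.\ $t$ this gives
\begin{equation}\label{eq:sup}
\norm{v(t)}_\infty
\le C\Big(\mathbf 1_{\{t<T_\sharp\}}\norm{v_0}_\infty+\sup_{J_t}\abs e\Big).
\end{equation}
In particular $\norm{v(t)}_\infty\le C\varepsilon$.

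\emph{The remainder is small.} Along $E^*$, the function $v$ has the defect
$(ea+\tilde\rho,em+\tilde\theta)$, where
\[
\tilde\rho=(g_E-g^*)v+\big(g_E-g^*-e\,\partial_Eg(E^*,\cdot)\big)x^*,
\]
and $\tilde\theta$ is the same expression with $\mu$ in place of $g$. By
\eqref{eq:sup} and the uniform convergence of the difference quotients,
$\norm{\tilde\rho}_\infty+\norm{\tilde\theta}_\infty\le\gamma(\varepsilon)\abs e$
for a fixed function $\gamma$ with $\gamma(0+)=0$. The interval $J_t$ has length at
most $T_\sharp$, so \eqref{eq:G} and \eqref{eq:resolvent} give
\begin{equation}\label{eq:bootstrap}
\norm\Gcal_{(\omega)}\le C\gamma(\varepsilon)\norm e_{(\omega)},\qquad
\norm e_{(\omega)}\le C_1\norm{v_0}_\infty+C_1\gamma(\varepsilon)\norm e_{(\omega)} .
\end{equation}

\emph{Closing the estimate.} Fix $\varepsilon$ with $C_1\gamma(\varepsilon)\le1/2$.
Then $\abs{e(t)}\le2C_1\ee^{\omega t}\norm{v_0}_\infty$ on $[0,T]$. Choose
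$\delta\le\varepsilon$ with $2C_1\delta<\varepsilon$ and
$\norm\chi_1\delta<\varepsilon$, and let $\norm{v_0}_\infty\le\delta$. Then
$\abs{e(0)}<\varepsilon$, and there can be no first time at which
$\abs e=\varepsilon$. The bound on $e$ thus holds for all $t\ge0$. Inequality
\eqref{eq:sup} gives the bound on $v$ for a.e.\ $t$, and weak-$*$ continuity
extends it to every $t$.
\end{proof}

If the rates have bounded second derivatives in $E$, one can take
$\gamma(\varepsilon)=C\varepsilon$. With
$\varepsilon=\norm{v_0}_\infty+\norm e_{(\omega)}\le1$, the first inequality in
\eqref{eq:bootstrap} then gives the quadratic remainder bound of
\cite[Theorem~4.18]{YW}.

\end{document}
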